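\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\up}{{\uparrow}}
\newcommand{\Rp}{R_{\mathrm{prop}}}
\newcommand{\Rerm}{R_{\mathrm{erm}}}
\newcommand{\VE}{\texttt{VoteERM}}
\newcommand{\VP}{\texttt{VoteProper}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\polylog}{polylog}

\title{Proper Learners Can Beat Every ERM:\\ From Critical Trees to Helly Numbers}
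\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether empirical risk minimization (ERM), with the best possible
tie-breaking rule, is as accurate as the best proper learner in realizable
binary classification. We show that it is not, in two senses:
\begin{itemize}
\item For every $\gamma>0$ there is a class of finite VC dimension on which,
for infinitely many sample sizes $n$, every ERM has error $\Omega(\log n/n)$,
while a proper learner that may misclassify training examples has error at most
$(\log n)^\gamma/n$. The gap can never exceed $O(\log n)$.
\item There are classes of dual Helly number at most $k$ and VC dimension
$\polylog k$ on which, for all large $n$, every ERM has error at least
$k^{1/2-\gamma}/n$, while a proper learner has error $\polylog(k)/n$.
Conversely, every class of VC dimension $d$ and dual Helly number $k$ has an ERM
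with expected error $O(dk\log k/n)$. The previous bounds on the dependence on
$k$, due to Bousquet et al.\ (2020), were $\Omega(\log k)$ and $O(k^3\log k)$.
\end{itemize}
The lower bounds hold for randomized ERMs. They tune the data distribution so
that the part of a tree left unrefuted by the sample is a critical branching
process, and they use a multi-scale family of hypotheses that become available
only when part of the sample is ignored.
\end{abstract}

\tableofcontents

\section{Introduction}

When labels are noiseless, the standard way to learn is to select a model that
fits the training data exactly. In this paper we determine how much accuracy this
principle can cost, compared with other ways of selecting a model from the same
class.

In realizable PAC learning, a learner receives $n$ independent examples labeled
by an unknown member of a class $\cH$ of VC dimension $d$. It is \emph{proper} if
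its output belongs to $\cH$, and it is an \emph{empirical risk minimizer} (ERM)
if its output also agrees with the whole sample. Every ERM has error
$O(d\log n/n)$ \cite{VC74,BEHW89}, whereas the best improper learners have error
$\Theta(d/n)$ \cite{EHKV89,HLW94,Han16a}.

Two reasons for the extra logarithm are understood. The first is poor
tie-breaking. For intersection-closed classes and for halfspaces some ERMs pay
the logarithm, but the closure algorithm and the support vector machine, which
are also ERMs, do not \cite{AO07,Dar15,BHMZ20}. The second is properness: on some
classes every proper learner pays it \cite{BHMZ20}. In all of these examples, a
well-chosen ERM is as good as any proper learner.

We show that there is a third reason. Zero training error can itself cost almost
the entire logarithm, however ties are broken.

\subsection{Model and overview of results}

Let $\cX$ be a countable domain and $\cH\subset\{0,1\}^\cX$. For a distribution
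$P$ on $\cX\times\{0,1\}$, write $\err_P(h):=\Pr_{(x,y)\sim P}[h(x)\ne y]$, and
call $P$ \emph{realizable} if some $h\in\cH$ has $\err_P(h)=0$. Learners may be
randomized and may depend on $\cH$ and $n$. We compare the minimax risks
\[
\Rp(\cH,n):=\inf_{A\text{ proper}}\ \sup_P\ \E[\err_P(A(S))],\qquad
\Rerm(\cH,n):=\inf_{A\text{ an ERM}}\ \sup_P\ \E[\err_P(A(S))],
\]
where $P$ ranges over realizable distributions and $S\sim P^n$. Thus $\Rerm$ is
the risk of the \emph{best} ERM, and $\Rp\le\Rerm$.

Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ20} bounded both quantities
in terms of the \emph{dual Helly number} $k$ of $\cH$
(Definition~\ref{def:helly}). They gave a proper learner with error
$O(dk^2\log k/n)$, observed that it need not be an ERM, and gave an ERM with the
larger bound $O(dk^3\log k/n)$. Their lower bounds are logarithmic in $k$ and
apply to all proper learners. This leaves the following question open:
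\begin{equation}
\tag{$\star$}\label{eq:q}
\parbox{13cm}{\centering\it Does every class have an ERM whose error is within a
constant factor of that of the best proper learner?}
\end{equation}

\paragraph{A nearly maximal separation.}
Our main result answers \eqref{eq:q} negatively, even if the constant may depend
on the class.

\begin{theorem}[Informal version of Theorem~\ref{thm:fixed}]
\label{thm:fixed-inf}
For every $\gamma>0$ there is a class $\cH$ of finite VC dimension such that, for
infinitely many $n$,
\[
\Rerm(\cH,n)=\Omega\Big(\frac{\log n}{n}\Big)
\qquad\text{and}\qquad
\Rp(\cH,n)\le\frac{(\log n)^\gamma}{n}.
\]
\end{theorem}

By the classical bounds above, $\Rerm/\Rp=O(\log n)$ for every nontrivial class,
so the gap is nearly as large as possible. The restriction to infinitely many $n$
is unavoidable for \emph{closed} classes such as ours, meaning those in which
every unrealizable set of examples has a finite unrealizable subset. Indeed, for
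a closed VC class, either $k$ is finite and both risks are $O(1/n)$, or
$\Rp=\Omega(\log n/n)$ along a subsequence \cite{BHMZ20}.

\paragraph{Polynomial dependence on the dual Helly number.}
The same construction, with other parameters, gives a gap that persists at every
large sample size.

\begin{theorem}[Informal version of Theorem~\ref{thm:helly}]
\label{thm:helly-inf}
For every $\gamma>0$ and infinitely many $k$, there is a finite class $\cH$ of
dual Helly number at most $k$ and VC dimension $\polylog k$ such that, for all
large $n$,
\[
\Rerm(\cH,n)\ge\frac{k^{1/2-\gamma}}{n}
\qquad\text{and}\qquad
\Rp(\cH,n)\le\frac{\polylog k}{n}.
\]
\end{theorem}

Some power of $k$ is therefore necessary in the ERM bound of \cite{BHMZ20}. We
also reduce that power from three to one.

\begin{proposition}[Informal version of Proposition~\ref{prop:erm}]
Every class of VC dimension $d$ and dual Helly number $k$ has a deterministic ERM
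with expected error $O(dk\log k/n)$.
\end{proposition}

The worst-case exponent of $k$ for the best ERM thus lies between $1/2$ and $1$;
we do not determine it. Our upper bounds are in expectation, and we do not
optimize the dependence on the confidence parameter. Our lower bounds hold with
constant probability.

\subsection{Related work}

\paragraph{Optimal PAC learning.}
The optimal expected error is attained by the one-inclusion graph algorithm
\cite{HLW94}. Hanneke \cite{Han16a}, building on Simon \cite{Sim15}, obtained the
optimal high-probability bound, and other optimal learners have followed
\cite{Lar23,ACSZ23}. These learners are improper. The error of the \emph{worst}
ERM is governed by the star number \cite{Han16b}.

\paragraph{Proper learning and Helly numbers.}
The dual Helly number was introduced in \cite{KLMY19} as the coVC dimension. Our
learners use the projection of a vote onto the class from \cite{BHMZ20}, and the
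recursion with side constraints from \cite{Han16a,BHMZ20}. Hanneke and Shaeiri
\cite{HS26} recently combined this projection with binomial bagging to obtain a
proper learner with sample complexity
$O((dk\log k+\log(1/\delta))/\varepsilon)$. Both papers state their upper bounds
for the projection number, which equals $k$ whenever $k$ is finite. A bound
linear in $k$ is too weak for our separations, so we prove a logarithmic one
along the way (Lemma~\ref{lem:proper}). Our analysis sorts points by their
probability of being misclassified, as in \cite{AHLZ24}.

\paragraph{Failures of ERM in other settings.}
In multiclass learning, different ERMs can have very different sample
complexities \cite{DSBS15}, and proper learning can fail altogether \cite{DS14}.
In stochastic convex optimization, regularization can succeed where the unique
empirical minimizer fails \cite{SSSS10}. In agnostic binary classification, ERM
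is suboptimal when the best error is small, but the lower bound of \cite{HLZ24}
applies to all proper learners. We know of no earlier super-constant separation
between the best ERM and the best proper learner in realizable binary
classification.

\paragraph{Planted paths and critical trees.}
Finding a path planted in a tree is a well-studied statistical problem
\cite{ACHZ08}. The random cluster in our lower bound is the size-biased critical
Galton--Watson tree \cite{Kes86,LPP95}. The estimates we need for it use standard
methods, and we prove them in full.

\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $\log$ denotes the binary logarithm. We identify
a hypothesis with the set of points that it labels $1$. An \emph{example} is a
pair $(x,y)\in\cX\times\{0,1\}$, and $h$ \emph{errs} on it if $h(x)\ne y$. A set of
examples is \emph{realizable} if some $h\in\cH$ errs on none of them.

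\subsection{The dual Helly number and projection}

\begin{definition}[\cite{KLMY19,BHMZ20}]\label{def:helly}
The \emph{dual Helly number} of $\cH$ is the least $k$ such that every
unrealizable set of examples has an unrealizable subset of size at most $k$.
\end{definition}

On a finite domain, this is the largest size of a minimal unrealizable set.

\begin{lemma}[Projection; \cite{BHMZ20}]\label{lem:proj}
Let $\cH$ have dual Helly number at most $k$. For every finitely supported
distribution $\nu$ on $\cH$ there is a hypothesis $\Proj(\nu)\in\cH$ that errs only
on examples $z$ with $\Pr_{g\sim\nu}[g\text{ errs on }z]\ge1/k$.
\end{lemma}
\begin{proof}
Consider the examples for which this probability is less than $1/k$. Any $k$ of
them are realizable by a union bound, so the set of all of them is realizable.
\end{proof}

We fix one choice of $\Proj(\nu)$ for each $\nu$.

\section{Overview of techniques}

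\subsection{A critical tree}
Start with the class of root-to-leaf paths in a binary tree of depth $D$. Choose
a random target path and give each node off the path mass $(\ln2)/n$, so that the
sample misses it with probability about $1/2$. The nodes that can be reached from
the root without meeting a negative example then form a \emph{critical} branching
process around the target. We call this set the cluster.

With constant probability the cluster contains leaves far from the target, and
the learner cannot tell them from the target. Whichever path it outputs has error
$\Omega(D/n)$. Yet the cluster is thin, with about $D$ nodes per level. If a
constant fraction of the sample is ignored, the process becomes supercritical and
grows exponentially. An ERM must stay inside the thin cluster, while a general
proper learner need not.

\subsection{Hypotheses that no ERM can use}
We add to the class small subtrees that witness faster-than-critical growth. A
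\emph{burst} consists of $r$ branches that separate within a short window of
levels and then all continue for a prescribed length. With high probability the
cluster contains no burst, so the new hypotheses do not help an ERM. On the other
hand, if we include bursts at many scales, every sufficiently wide subtree
contains one. It follows that a minimal unrealizable set of \emph{negative}
examples is small.

\subsection{Handling positive examples}
A proper learner must succeed on every distribution, so we also need to bound
minimal unrealizable sets that include positive examples. This is the main
difficulty. Positive examples can fix the beginning of a burst, and completing
that burst is a new copy of the original path problem.

We therefore allow a hypothesis to leave a burst unfinished, provided that it
contains a complete burst nearby at a smaller scale. Each unfinished burst adds
$r$ to the VC dimension, and there is at most one per scale. With $\log D$ scales
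we get VC dimension $\polylog D$ and dual Helly number close to $D^2$, which
leads to Theorem~\ref{thm:helly-inf}. With a constant number of scales we get
constant VC dimension, which leads to Theorem~\ref{thm:fixed-inf}.

\subsection{Learning by projected votes}
Both of our learners train voters on random subsamples and project the vote onto
$\cH$. We analyze them on a fixed double sample. Points that are rarely
misclassified are misclassified even more rarely after projection, by
hypercontractivity. The other points are few, and Sauer's lemma controls the
errors on them. The bound depends on how strongly the subsamples are perturbed. To
remain an ERM we drop each example with probability less than $1/k$, while a
general proper learner can drop a constant fraction.

\section{Upper bounds from projected votes}\label{sec:upper}

In this section $\cH$ has VC dimension at most $d\ge1$ and dual Helly number at
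most $k\ge2$. We use two standard facts, Lemmas~\ref{lem:hyper}
and~\ref{lem:local} of the appendix, and the increasing concave function
\[
\psi(u):=2+d\log\big(e(1+u/d)\big).
\]
Given pairs of examples $(z_{i,0},z_{i,1})$, we call an index $v=(i,c)$ a
\emph{position}. A bit string $\xi$ \emph{selects} the positions $(i,\xi_i)$.

\subsection{An ERM with nearly linear dependence on $k$}

\begin{algo}[$\VE(S)$]
The input is a realizable sample $S$ of size $n$. Set $\eta:=1/(2k)$.
\begin{enumerate}
\item If $n=0$, return a fixed member of $\cH$.
\item For each $I\subsetneq[n]$ let $g_I:=\VE(S_I)$, where $S_I$ is the subsample
indexed by $I$. Let $g_{[n]}$ be any member of $\cH$ consistent with $S$, chosen
by a fixed rule.
\item Return $\Proj(\nu)$, where $\nu$ is the law of $g_I$ when $I$ contains each
index independently with probability $1-\eta$.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:erm}
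$\VE$ is a deterministic ERM. For every realizable $P$, its expected error on $n$
examples is at most $Cdk\log k/(n+1)$, where $C$ is an absolute constant.
\end{proposition}
\begin{proof}
By induction, $g_I$ can err on the $i$th example only if $i\notin I$. This has
probability $\eta<1/k$, so the output is consistent with $S$ by
Lemma~\ref{lem:proj}.

Set $M:=Cdk\log k$ with $C\ge2$. We prove the bound $M/(n+1)$ by induction on $n$,
the case $n=0$ being trivial. Draw $n$ pairs of independent examples from $P$ and
a uniform $\xi\in\{0,1\}^n$, and run the algorithm on the selected examples. Given
the pairs, let $\beta_v$ be the probability over $\xi$ that the output errs at
position $v$. Let $\mu_v$ be the probability over $(\xi,I)$ that $g_I$ errs at $v$.

The unselected examples are independent test points, so $\E\sum_v\beta_v$ is $n$
times the expected error of the output. Each $g_I$ is correct on its own training
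examples and independent of the other examples. Hence, by induction,
\begin{equation}\label{eq:mu}
\E\sum_v\mu_v\le2n\Big(\E\frac{M}{|I|+1}+(1-\eta)^n\Big)
\le\frac{2M}{1-\eta}+\frac1\eta\le4M.
\end{equation}

Fix the pairs and a position $v$. Let $f(\xi)$ indicate that the output errs at
$v$, and let $F$ indicate that $g_I$ errs at $v$. Note that $F$ is a function of
$(I,\xi_I)$. Lemma~\ref{lem:proj}, Cauchy--Schwarz, and Lemma~\ref{lem:hyper} with
$\rho=1-\eta$ give
\[
\frac{\beta_v}{k}\le\E[fF]=\E\big[F\cdot\E[f\mid I,\xi_I]\big]
\le\sqrt{\mu_v\,\beta_v^{2/(2-\eta)}}\le\sqrt{\mu_v\,\beta_v^{1+\eta/2}}.
\]
Thus $\beta_v\le k^2\beta_v^{\eta/2}\mu_v$. The first inequality also gives
$\beta_v\le k\mu_v$.

Set $\tau:=(16k^2)^{-4k}$ and $Q:=\{v:\beta_v>\tau\}$. For $v\notin Q$ we have
$\beta_v\le\mu_v/16$. The set $Q$ depends only on the pairs, and
$\E|Q|\le4kM/\tau$ by \eqref{eq:mu}. By Lemma~\ref{lem:local} and Jensen's
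inequality,
\[
\E\sum_v\beta_v\le\frac M4+\psi(4kM/\tau)
\le\frac M4+C_0\,d\,(k\log k+\log C),
\]
where the constant $C_0$ does not depend on $C$. For large $C$ this is at most
$M/2$, so the expected error is at most $M/(2n)\le M/(n+1)$.
\end{proof}

\subsection{A proper learner that may contradict its sample}

The next learner takes a sample $S$ and a finite set $T$ of side constraints, with
$S\cup T$ realizable.

\begin{algo}[$\VP(S;T)$]
Let $n:=|S|$ and $t:=\lfloor n/6\rfloor$.
\begin{enumerate}
\item If $n<6$, return a member of $\cH$ consistent with $T$, chosen by a fixed rule.
\item Let $W$ consist of the first $t$ examples of $S$. Arrange the next $2t$
examples in $t$ pairs, and let $S'$ consist of the last $\lceil n/2\rceil$ examples.
\item Return $\Proj(\nu)$, where $\nu$ is the law of $\VP(S';T\cup W\cup U)$ when
$U$ contains one independent uniform choice from each pair.
\end{enumerate}
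\end{algo}

\begin{lemma}\label{lem:proper}
For every realizable $P$ and $n\ge1$, the deterministic proper learner
$\VP(\,\cdot\,;\emptyset)$ has expected error at most $Cd\log k/n$, where $C$ is an
absolute constant.
\end{lemma}
\begin{proof}
By induction and Lemma~\ref{lem:proj}, the output is consistent with $T$, and for
$n\ge6$ also with $W$. Fix $h^\star\in\cH$ with $\err_P(h^\star)=0$, and set
$M:=Cd\log k$ with $C\ge6$. We prove by induction on $n$ that the expected error is
at most $M/n$ for every fixed $T$ consistent with $h^\star$. This is trivial for
$n<6$.

For $n\ge6$, draw $S'$ and $2t$ pairs of examples independently from $P$. Let
$\xi\in\{0,1\}^{2t}$ be uniform, and let $I$ be an independent uniform $t$-subset
of $[2t]$. Define
\[
g_\xi:=\VP\big(S';\,T\cup\{z_{i,\xi_i}:i\in[2t]\}\big).
\]
Let $h$ be the projection of the conditional law of $g_\xi$ given the examples, $I$
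and $\xi_I$. Then $h$ is the output of the algorithm when
$W=\{z_{i,\xi_i}:i\in I\}$ and its $t$ pairs are those indexed outside $I$. The
unselected examples in the pairs indexed by $I$ are independent test points. So
$t\cdot\E[\err_P(h)]$ is the expected number of errors of $h$ at positions in
$I\times\{0,1\}$.

Given the examples, let $\mu_v:=\Pr_\xi[g_\xi\text{ errs at }v]$. For each $\xi$,
the selected examples are independent of $S'$, and $g_\xi$ is correct on them. The
induction hypothesis therefore gives
\[
\E\sum_v\mu_v\le2t\cdot\frac{M}{\lceil n/2\rceil}\le M.
\]
If $h$ errs at $v$, then $\Pr[g_\xi\text{ errs at }v\mid I,\xi_I]\ge1/k$. Since
$\Pr[J\subset I]\le2^{-|J|}$ for every $J$, Markov's inequality and
Lemma~\ref{lem:hyper} with $\rho=1/2$ yield
\[
\Pr_{I,\xi}[h\text{ errs at }v]\le k^2\mu_v^{4/3}.
\]

Set $\tau:=(24k^2)^{-3}$ and $Q:=\{v:\mu_v>\tau\}$, so that $\E|Q|\le M/\tau$.
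Positions outside $Q$ contribute at most $M/24$ expected errors. For positions in
$Q$, condition on the examples and on $I$, and apply Lemma~\ref{lem:local} to the
pairs indexed by $I$. By Jensen's inequality,
\[
t\cdot\E[\err_P(h)]\le\frac M{24}+\psi(M/\tau)
\le\frac M{24}+C_0\,d\,(\log k+\log C),
\]
with $C_0$ independent of $C$. For large $C$ this is at most $M/12$. Since
$t\ge n/12$, the induction is complete.
\end{proof}

\section{Tree classes}\label{sec:class}

Consider the complete $b$-ary tree of depth $D$, with root $o$. We write $|x|$ for
the depth of a node $x$. Every node counts as its own ancestor and descendant, and
two nodes are \emph{comparable} if one is an ancestor of the other. For an integer
$\sigma\ge0$, let $x\up\sigma$ be the ancestor of $x$ at depth
$\max\{|x|-\sigma,0\}$. For a set $F$ of nodes, let
$F\up\sigma:=\{x\up\sigma:x\in F\}$, and let $\langle F\rangle$ be the set of all
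ancestors of nodes in $F$. We identify a one-element set with its element.

\subsection{Defining the class}

Fix integers $b,r\ge2$ and $m\ge1$, together with integer \emph{scales}
\[
D=s_0\ge s_1\ge\dots\ge s_m,\qquad s_j=w_j+\ell_j,\quad w_j,\ell_j\ge1\quad(j\in[m]).
\]

\begin{definition}[Bursts]
For $j\in[m]$, a \emph{$j$-burst} is a set $B$ of $r$ nodes of equal depth with
$|B\up\ell_j|=r$ and $|B\up s_j|=1$.
\end{definition}

In words, the $r$ branches leading to $B$ separate within $w_j$ levels and then
continue for $\ell_j$ more. For every $i\le j$, $B\up s_i$ is a single node.

\begin{definition}[Tree class]\label{def:class}
The \emph{tree class} with these parameters has the nodes of the tree as its
domain. It consists of the following sets:
\begin{itemize}
\item the \emph{paths} $\langle z\rangle$, where $z$ is a leaf;
\item for each $j\in[m]$, the sets $\langle F_1\cup\dots\cup F_j\rangle$, where
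$F_j$ is a $j$-burst and each $F_i$ with $i<j$ is a possibly empty set of at most
$r$ descendants of $F_j\up s_i$.
\end{itemize}
\end{definition}

Throughout this section $\cH$ is a tree class, and $L:=mr$. Every hypothesis
contains $o$, is closed under taking ancestors, and is a union of at most $L$ sets
$\langle x\rangle$. In particular, an antichain contained in a hypothesis has at
most $L$ nodes.

\begin{lemma}\label{lem:vc}
The VC dimension of $\cH$ is at most $L$.
\end{lemma}
\begin{proof}
A shattered set is an antichain, because hypotheses are closed under taking
ancestors. It is also contained in some hypothesis.
\end{proof}

\subsection{Bounding the dual Helly number}

Call a set $G$ of nodes of equal depth \emph{$i$-thin}, for $0\le i\le m$, if
$|G\up s_i|=1$ and $\langle G\rangle$ contains no $j$-burst with $j>i$. Let $\Gamma$
be the largest size of a set that is $i$-thin for some $i$.
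Lemma~\ref{lem:growth} will be used to bound $\Gamma$.

\begin{lemma}\label{lem:growth}
Let $G$ be $i$-thin and set $g(\sigma):=|G\up\sigma|$. Then $g$ is non-increasing,
$g(s_i)=1$, and $|G|\le b^\sigma g(\sigma)$ for all $\sigma$. Moreover,
\[
g(\sigma)\le r\cdot g(\sigma+w_j)\qquad\text{for all } j>i\text{ and }\sigma\ge\ell_j.
\]
\end{lemma}
\begin{proof}
Only the last inequality needs proof. If it fails, there is a set $G_0\subset G$ of
$r$ nodes with $|G_0\up\sigma|=r$ and $|G_0\up(\sigma+w_j)|=1$. Then
$G_0\up(\sigma-\ell_j)$ is a $j$-burst in $\langle G\rangle$.
\end{proof}

The next lemma is the main structural property of tree classes.

\begin{lemma}\label{lem:helly}
The dual Helly number of $\cH$ is at most $3bDL^3\Gamma$.
\end{lemma}
\begin{proof}
Take a minimal unrealizable set of examples, with positive nodes $Y$ and negative
nodes $N$. By minimality $Y$ is an antichain, since a positive strict ancestor of
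another positive node is redundant. Deleting a node of $Y$ leaves a realizable set,
so $|Y|\le L+1$. We may therefore assume that $|N|\ge2$.

For each $x\in N$, minimality gives $h_x\in\cH$ with $Y\subset h_x$ and
$h_x\cap N=\{x\}$. Consequently $|Y|\le L$, and:
\begin{itemize}
\item[(a)] $N$ is disjoint from $\langle Y\rangle\cup\{o\}$, because this set lies in
every $h_x$;
\item[(b)] no strict ancestor of a node $x\in N$ is in $N$, because
$\langle x\rangle\subset h_x$.
\end{itemize}
We first show that the positive nodes are arranged around each negative node in the
way that Definition~\ref{def:class} requires around a burst.

\begin{claim}\label{clm:parts}
For each $x\in N$ there is an index $i(x)\in\{0,\dots,m\}$ and a decomposition
$Y\setminus\langle x\rangle=Y_{x,1}\cup\dots\cup Y_{x,i(x)}$ in which each $Y_{x,l}$
consists of at most $r$ descendants of $x\up s_l$. If $i(x)\ge1$, then $Y_{x,i(x)}$
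is nonempty.
\end{claim}
\begin{proof}[Proof of Claim~\ref{clm:parts}]
By (a), every node of $Y\setminus\langle x\rangle$ is incomparable with $x$. If $h_x$
is a path there are no such nodes, and we take $i(x)=0$. Otherwise write
$h_x=\langle F_1\cup\dots\cup F_j\rangle$ as in Definition~\ref{def:class}, and set
$u_l:=F_j\up s_l$. For every $l\le j$, including $l=j$, the set $F_l$ consists of at
most $r$ descendants of $u_l$.

We show that $x\in\langle F_j\rangle$. Suppose not. If $f\in F_l$ is a descendant of
$x$, then $l<j$, and $x$ is comparable with $u_l$. Since $u_l\in\langle F_j\rangle$,
the node $u_l$ must be a strict ancestor of $x$. We may thus replace each such $f$ by
the parent of $x$ and obtain another member of $\cH$. This hypothesis is $h_x$ with
the descendants of $x$ removed. It avoids $N$, and it contains $Y$ by (a), a
contradiction.

Now assign each $y\in Y\setminus\langle x\rangle$ to an index $l\le j$ such that $y$
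is an ancestor of some $f\in F_l$. Since $x$ and $y$ are incomparable, $x$ is not an
ancestor of $f$, and hence not of $u_l$. But $x$ and $u_l$ are ancestors of a common
node of $F_j$, so $u_l$ is an ancestor of $x$. The nodes $y$ and $u_l$ are comparable
and $y\notin\langle x\rangle$, so $y$ is a descendant of $u_l$. Finally, $|x|$ is at
most the depth of $F_j$, so $x\up s_l$ is an ancestor of $u_l$, and hence of $y$.

Let $Y_{x,l}$ be the set of nodes assigned to $l$. It is an antichain in
$\langle F_l\rangle$, so it has at most $r$ nodes. Let $i(x)$ be the largest index
used, or $0$ if none is used.
\end{proof}

Define the \emph{type} of $x\in N$ to be the tuple
\[
\big(|x|,\ \ i(x),\ \ x\up s_{i(x)},\ \ Y\cap\langle x\rangle\big).
\]
The first two entries have at most $D$ and $m+1\le L$ values. Given these, the third
is either $o$ or an ancestor of a node of $Y$ at a prescribed depth, so it has at most
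$L$ values. The fourth has at most one element, and so at most $L+1\le2L$ values. There
are thus at most $2DL^3$ types.

Let $G$ be the set of nodes of one type, let $i$ be their common index, and let
$G':=G\up1$. We show that $G'$ is $i$-thin. Certainly $|G'\up s_i|=1$. Suppose that
$\langle G'\rangle$ contains a $j$-burst $B$ with $j>i$.

Every common ancestor $c$ of $G$ is a common ancestor of $B$. Indeed, each node of $B$
is comparable with $c$. If the depth of $B$ were at most $|c|$, then all $r\ge2$ nodes
of $B$ would coincide.

Fix $x\in G$. Applying this observation to the node of $Y\cap\langle x\rangle$, if
there is one, gives $Y\cap\langle x\rangle\subset\langle B\rangle$. For $l\le i$, apply
it to $c=x\up s_l$. Since the depth of $B$ is less than $|x|$, the node $B\up s_l$ is an
ancestor of $x\up s_l$. So $Y_{x,l}$ consists of descendants of $B\up s_l$. Taking
$F_l=Y_{x,l}$ for $l\le i$, $F_l=\emptyset$ for $i<l<j$, and $F_j=B$, we conclude that
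\[
\langle Y_{x,1}\cup\dots\cup Y_{x,i}\cup B\rangle\in\cH.
\]
This hypothesis contains $Y$, and it avoids $N$ by (a) and (b), a contradiction.

Hence $|G|\le b|G'|\le b\Gamma$, and
$|Y|+|N|\le L+2bDL^3\Gamma\le3bDL^3\Gamma$.
\end{proof}

\subsection{Learning when the branching is large}

To combine infinitely many tree classes into one, we need each of them to be easy at
sample sizes below its branching number.

\begin{lemma}\label{lem:wide}
If $b\ge n+L$, then $\cH$ has a randomized proper learner with expected error at most
$2L/n$ on $n$ examples.
\end{lemma}
\begin{proof}
Let $Y$ consist of $o$ and the positive nodes in the sample, and choose $h\in\cH$
containing $Y$. Output $\phi(h)$, where $\phi$ is a uniformly random automorphism of the
tree that fixes every node of $\langle Y\rangle$. The class is invariant under
automorphisms of the rooted tree, so $\phi(h)\in\cH$, and
$\langle Y\rangle\subset\phi(h)$.

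Among $n+1$ examples, consider the positive ones whose node is not an ancestor of the
node of another positive example. They form an antichain in the target, so there are at
most $L$ of them. By exchangeability, the probability of a false negative is at most
$L/(n+1)$.

Now let $x$ be a node outside the target, and let $x'$ be its highest ancestor outside
$\langle Y\rangle$. The parent of $x'$ has at least $b-L$ children outside
$\langle Y\rangle$. The node $\phi^{-1}(x')$ is uniform among them, and at most $L$ of
them are in $h$. Hence $\Pr[x\in\phi(h)]\le L/(b-L)\le L/n$.
\end{proof}

\section{A lower bound for every ERM}\label{sec:lower}

Set $\theta:=\min_j\ell_j/w_j$. We call a tree class \emph{admissible} if $D\ge14$ is
even and
\begin{equation}\label{eq:adm}
e\,m\,D^2\,(1+\theta/8)^{1-r}\le\frac1{200}.
\end{equation}

\begin{proposition}\label{prop:lower}
Let $\cH$ be an admissible tree class. Let $\cH'$ be any class, possibly on a larger
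domain, whose members containing $o$ are exactly the members of $\cH$. For every
$n\ge b^{3D}$ and every ERM for $\cH'$, there is a realizable distribution on which the
error is at least $D\ln b/(2n)$ with probability more than $1/100$. In particular,
\[
\Rerm(\cH',n)\ge\frac{D\ln b}{200\,n}.
\]
\end{proposition}

\subsection{The critical cluster}

Fix a leaf $z^\star$. Declare the nodes of $\langle z^\star\rangle$ \emph{open}, and let
every other node be open independently with probability $1/b$. The \emph{cluster} $\cC$
is the set of nodes all of whose ancestors are open. Below a node outside
$\langle z^\star\rangle$, the open paths form a Galton--Watson process with offspring law
$\mathrm{Bin}(b,1/b)$. Its $t$th generation has mean $1$ and second moment
$1+t(1-1/b)\le1+t$.

Call two leaves \emph{far} if their ancestors at depth $D/2$ differ. Let $Z$ be the number
of leaves in $\cC$, and let $Z_{\rm far}$ count those that are far from $z^\star$.

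\begin{lemma}\label{lem:far}
$\E[Z_{\rm far}/Z]\ge1/20$.
\end{lemma}
\begin{proof}
For $0\le i<D$, let $W_i$ count the leaves of $\cC$ whose deepest common ancestor with
$z^\star$ has depth $i$. The $W_i$ are independent, with $\E W_i=1-1/b\in[1/2,1]$ and
$\Var W_i\le D$. We have $Z_{\rm far}=\sum_{i<D/2}W_i$ and $Z=1+\sum_{i<D}W_i$. Hence
$\E Z_{\rm far}\ge D/4$ and
\[
\E[Z_{\rm far}Z]=\Var Z_{\rm far}+\E Z_{\rm far}\cdot\E Z
\le\frac{D^2}2+\frac{D(D+1)}2\le\frac{5D^2}4.
\]
By Cauchy--Schwarz,
$\E[Z_{\rm far}/Z]\ge(\E Z_{\rm far})^2/\E[Z_{\rm far}Z]\ge1/20$.
\end{proof}

\begin{lemma}\label{lem:noburst}
If \eqref{eq:adm} holds, then $\cC$ contains a burst with probability at most $1/200$.
\end{lemma}
\begin{proof}
Let $\pi_t$ be the probability that the Galton--Watson process survives $t$ generations.
Then
\[
\pi_{t+1}=1-(1-\pi_t/b)^b\le1-(1-\pi_t/2)^2=\pi_t(1-\pi_t/4).
\]
Thus $1/\pi_{t+1}\ge1/\pi_t+1/4$, and so $\pi_t\le4/t$.

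Fix $j\in[m]$ and a depth $t$ with $\ell_j<t\le D$; a $j$-burst can occur only at such
depths. For a node $u$ of depth at most $t-\ell_j$, let $N_u$ count the descendants of $u$
at depth $t-\ell_j$ that lie on a downward path from $u$ to depth $t$ whose nodes strictly
below $u$ are all open. If $\cC$ contains a $j$-burst $B$ at depth $t$, then $u=B\up s_j$
is a node of $\cC$ at depth $t_0:=\max\{t-s_j,0\}$ with $N_u\ge r$.

Set $a:=\theta/8$. For $u\notin\langle z^\star\rangle$ of depth $t-\ell_j-q$, write
$\E(1+a)^{N_u}=1+y_q$. These numbers are determined by
\[
y_0=a\pi_{\ell_j}\le\frac1{2w_j},\qquad 1+y_{q+1}=(1+y_q/b)^b.
\]
If $y_q<1$, then $1+y_{q+1}\le e^{y_q}\le1/(1-y_q)$, and so $1/y_{q+1}\ge1/y_q-1$. By
induction, $y_q\le1/(2w_j-q)\le1/w_j$ for $0\le q\le w_j$.

Let $u$ have depth $t_0$, and set $w:=t-\ell_j-t_0\le w_j$. If
$u\notin\langle z^\star\rangle$, then $\E(1+a)^{N_u}=1+y_w\le2$. If
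$u\in\langle z^\star\rangle$, then $N_u-1$ is a sum of independent contributions from the
subtrees that leave the target path below $u$, and
\[
\E(1+a)^{N_u-1}=\prod_{q=0}^{w-1}(1+y_q/b)^{b-1}
\le\prod_{q=1}^{w}(1+y_q)\le(1+1/w_j)^{w_j}\le e.
\]
In both cases $\Pr[N_u\ge r]\le e(1+a)^{1-r}$.

The variable $N_u$ is independent of the event $u\in\cC$, and the expected number of nodes
of $\cC$ at depth $t_0$ is at most $1+t_0\le D$. Summing over $u$, $t$ and $j$ bounds the
probability of a burst by the left-hand side of \eqref{eq:adm}.
\end{proof}

\subsection{From the cluster to the learning problem}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For a leaf $z$, let $P_z$ give mass $(\ln b)/n$ to $(x,0)$ for each node
$x\notin\langle z\rangle$, and give the remaining mass to $(o,1)$. The total negative mass
is $\mu/n$, where $\mu$ does not depend on $z$ and $1\le\mu\le2b^{D+1}$. Since
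$n\ge b^{3D}$ and $D\ge14$,
\begin{equation}\label{eq:small}
\mu/n\le\mu^2/n\le4b^{2-D}\le1/500.
\end{equation}
Thus $P_z$ is a probability distribution, and it is realized by $\langle z\rangle$.

Draw a uniform leaf $z^\star$ and then $S\sim P_{z^\star}^n$. Call a node $x$ open if
$(x,0)\notin S$, and define $\cC$, $Z$ and $Z_{\rm far}$ from the open nodes as above. The
likelihood of $S$ under $P_z$ is zero for $z\notin\cC$ and is the same for all leaves
$z\in\cC$. So, given $S$, the target $z^\star$ is a uniform leaf of $\cC$.

Let $\hat h$ be the output of the ERM. If $\hat h$ is a path, let $\hat z$ be its leaf, and
otherwise let $\hat z$ be a fixed leaf. Suppose that $(o,1)\in S$ and that $\cC$ contains no
burst. Consistency gives $\hat h\in\cH$ and $\hat h\subset\cC$, so
$\hat h=\langle\hat z\rangle$. If moreover $\hat z$ is far from $z^\star$, then $\hat h$
contains more than $D/2$ nodes outside $\langle z^\star\rangle$, and its error is at least
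$D\ln b/(2n)$.

Let $z'$ be a fresh uniform leaf of $\cC$. Given $(S,\hat z)$, the leaves $z^\star$ and $z'$
are independent and identically distributed. If they are far from each other, then at least
one is far from $\hat z$. Hence
\[
\Pr[\hat z\text{ is far from }z^\star]\ge\tfrac12\Pr[z'\text{ is far from }z^\star]
=\tfrac12\E[Z_{\rm far}/Z].
\]
By \eqref{eq:small}, $\Pr[(o,1)\notin S]\le1/500$. Therefore
\begin{equation}\label{eq:fail}
\Pr\Big[\err_{P_{z^\star}}(\hat h)\ge\frac{D\ln b}{2n}\Big]
\ge\E\Big[\frac{Z_{\rm far}}{2Z}-\mathbf 1\{\cC\text{ contains a burst}\}\Big]-\frac1{500}.
\end{equation}

The variable inside the expectation lies in $[-1,1/2]$ and depends only on $z^\star$ and the
open nodes. The number of negative examples has law $\mathrm{Bin}(n,\mu/n)$, and given this
number they are independent and uniform on the nodes outside $\langle z^\star\rangle$. By
Le Cam's inequality \cite{LeC60}, this binomial law is within total variation distance
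$\mu^2/n\le1/500$ of $\mathrm{Poisson}(\mu)$. With a Poisson number of negative examples, the
nodes outside $\langle z^\star\rangle$ are open independently with probability
$e^{-\ln b}=1/b$. By Lemmas~\ref{lem:far} and~\ref{lem:noburst}, the right-hand side of
\eqref{eq:fail} is thus at least
\[
\frac1{40}-\frac1{200}-\frac32\cdot\frac1{500}-\frac1{500}>\frac1{100}.
\]
The same lower bound holds for some fixed value of $z^\star$.
\end{proof}

\section{Separating ERM from proper learning}\label{sec:sep}

It remains to choose the scales. We make two choices, one for each main theorem.

\subsection{Many scales: a polynomial dual Helly number}

\begin{theorem}\label{thm:helly}
Fix $\gamma\in(0,1/2)$ and set $c:=\lceil1/\gamma\rceil$. For infinitely many $k$ there is a
finite class $\cH$ of dual Helly number at most $k$ and VC dimension $O((\log k)^{c+2})$ such
that, for all $n\ge8^{\sqrt k}$,
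\[
\Rerm(\cH,n)\ge\frac{k^{1/2-\gamma}}n
\qquad\text{and}\qquad
\Rp(\cH,n)=O\Big(\frac{(\log k)^{c+3}}n\Big).
\]
The upper bound is attained by a deterministic learner.
\end{theorem}
\begin{proof}
Let $p$ be a large power of two, and set $\lambda:=p^c$. Take the tree class with
\[
b=2,\quad D=2^p,\quad m=p-1,\quad r=64\lambda p,\quad
s_j=2^{p-j},\quad \ell_j=\max\{1,s_j/\lambda\}.
\]
Then $w_j\ge s_j/2$, $\theta\ge1/\lambda$ and $L\le64p^{c+2}$. Since
$\ln(1+\theta/8)\ge1/(16\lambda)$ and $r-1\ge48\lambda p$, the left-hand side of
\eqref{eq:adm} is at most $e\,p\,4^pe^{-3p}$. So the class is admissible for large $p$.

We bound $\Gamma$ using Lemma~\ref{lem:growth}. An $m$-thin set has at most $2^{s_m}=4$
nodes. Let $G$ be $i$-thin with $i<m$. Two applications of the lemma with $j=i+1$ give
$g(s_{i+1})\le r^2g(s_i)=r^2$. For every $j>i$ the lemma also gives
$g(\ell_j)\le r\,g(s_j)$.

Starting from $\sigma=s_{i+1}$, repeatedly replace $\sigma$ by $\max\{1,\sigma/\lambda\}$.
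Every value $\sigma\ge2$ that occurs equals $s_j$ for some $j>i$, so each step multiplies
$g(\sigma)$ by at most $r$. We reach $\sigma=1$ within $\lceil p/\log\lambda\rceil$ steps,
and $|G|\le2g(1)$. Hence
\[
\log\Gamma\le1+\Big(\frac p{c\log p}+3\Big)\big((c+1)\log p+6\big)
=\Big(1+\frac1c+o(1)\Big)p.
\]

By Lemma~\ref{lem:helly}, for large $p$ the dual Helly number is at most
$k:=\lfloor D^{2+2/c}\rfloor$. This choice satisfies $k^{1/2-\gamma/2}\le D\le\sqrt k$. The
lower bound now follows from Proposition~\ref{prop:lower} with $\cH'=\cH$, since
$k^{\gamma/2}\ge200/\ln2$ for large $p$. The bounds on the VC dimension and on $\Rp$ follow
from Lemmas~\ref{lem:vc} and~\ref{lem:proper}, using $p\le\log k$.
\end{proof}

\subsection{Few scales: a single class of finite VC dimension}

\begin{theorem}\label{thm:fixed}
For every $\gamma\in(0,1)$ there is a closed class $\cH$ of VC dimension $O(1/\gamma^2)$ on a
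countable domain such that, for infinitely many $n$,
\[
\Rerm(\cH,n)\ge\frac{\ln n}{800\,n}
\qquad\text{and}\qquad
\Rp(\cH,n)\le\frac{(\ln n)^\gamma}n.
\]
\end{theorem}
\begin{proof}
Set $m:=\lceil2/\gamma\rceil$ and $r:=2m+4$, so that $L=O(1/\gamma^2)$. For an even integer
$\Delta$, consider the tree class with
\[
b=2^\Delta,\qquad D=\Delta^{m+1},\qquad s_j=\Delta^{m+1-j},\qquad w_j=\Delta^{m-j}.
\]
Here $\theta=\Delta-1$, so the left-hand side of \eqref{eq:adm} is at most
$e\,m\,\Delta^{2m+2}(8/\Delta)^{2m+3}$. The class is therefore admissible for large $\Delta$.

Let $G$ be $i$-thin. Since $s_{j-1}=\Delta^2w_j$, applying Lemma~\ref{lem:growth} $\Delta^2$
times gives $g(s_j)\le r^{\Delta^2}g(s_{j-1})$ for each $j>i$. Thus
$\Gamma\le b^{s_m}r^{m\Delta^2}=2^{\Delta^2}r^{m\Delta^2}$. By Lemma~\ref{lem:helly}, the
logarithm of the dual Helly number is $O_\gamma(\Delta^2)$.

Choose admissible values $\Delta_1<\Delta_2<\cdots$. Let $\cH_t$ be the corresponding
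classes, on disjoint trees, with branching $b_t$ and depth $D_t$. Set $n_t:=b_t^{4D_t}$, and
let the sequence grow fast enough that $b_{t+1}\ge n_t+L$. On the union of the trees, define
\[
\cH:=\{\emptyset\}\cup\bigcup_{t\ge1}\cH_t.
\]
The proof of Lemma~\ref{lem:vc} shows that $\cH$ has VC dimension at most $L$. The class is
closed: an unrealizable set must include a positive example, and only finitely many
hypotheses agree with that example.

Proposition~\ref{prop:lower}, applied to $\cH_t$ inside $\cH$, gives
\[
\Rerm(\cH,n_t)\ge\frac{D_t\ln b_t}{200\,n_t}=\frac{\ln n_t}{800\,n_t}.
\]

Consider the following proper learner for $n_t$ examples. If no example is positive, it
outputs $\emptyset$. Otherwise a positive example identifies the class $\cH_u$ that contains
the target. The learner then runs $\VP$ for $\cH_u$ if $u\le t$, and the learner of
Lemma~\ref{lem:wide} for $\cH_u$ if $u>t$. Points outside the $u$th tree are labeled $0$ by
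every member of $\cH_u$, so they affect neither guarantee.

If the positive examples have mass $q$, the case of no positive example contributes
$q(1-q)^{n_t}\le1/n_t$ to the expected error. The remaining contribution is
$O_\gamma(\Delta_t^2)/n_t$ for $u\le t$ by Lemma~\ref{lem:proper}, and at most $2L/n_t$ for
$u>t$ by Lemma~\ref{lem:wide}. Finally, $\log n_t=4\Delta_t^{m+2}$ and $2/(m+2)<\gamma$. So
the expected error is at most $(\ln n_t)^\gamma/n_t$ for all large $t$.
\end{proof}

The separation also holds for sample complexity, defined as the least $n$ at which error at
most $\varepsilon$ can be guaranteed with probability at least $99/100$. An ERM cannot
discard examples, so a lower bound must exclude every smaller sample size.

\begin{corollary}
For the class of Theorem~\ref{thm:fixed}, there is a sequence of accuracies
$\varepsilon\to0$ along which a proper learner has sample complexity
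$O(\varepsilon^{-1}\log^\gamma(1/\varepsilon))$ and every ERM has sample complexity
$\Omega(\varepsilon^{-1}\log(1/\varepsilon))$.
\end{corollary}
\begin{proof}
Take $\varepsilon_t:=100(\ln n_t)^\gamma/n_t$. By Markov's inequality, $n_t$ examples suffice
for the proper learner. Every learner needs $\Omega(1/\varepsilon_t)$ examples
\cite{BEHW89,EHKV89}, and for large $t$ this exceeds $b_t^{3D_t}=n_t^{3/4}$.
Proposition~\ref{prop:lower} rules out every ERM at every $n$ with
$b_t^{3D_t}\le n<D_t\ln b_t/(2\varepsilon_t)=\ln n_t/(8\varepsilon_t)$.
\end{proof}

\appendix
\section{Miscellaneous lemmas}

We record the two standard facts used in Section~\ref{sec:upper}.

\begin{lemma}\label{lem:hyper}
Let $\xi$ be uniform on $\{0,1\}^n$, and let $f:\{0,1\}^n\to\{0,1\}$ have mean $\mu$. Let
$\rho\in[0,1]$, and let $I\subset[n]$ be a random set, independent of $\xi$, with
$\Pr[J\subset I]\le\rho^{|J|}$ for all $J\subset[n]$. Then
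\[
\E\big[\E[f\mid I,\xi_I]^2\big]\le\mu^{2/(1+\rho)}.
\]
\end{lemma}
\begin{proof}
By Parseval's identity, the left-hand side equals $\sum_J\Pr[J\subset I]\hat f(J)^2$. The
hypercontractive inequality \cite{Bon70} (see \cite[Chapter 9]{OD14}) states that
$\sum_J\rho^{|J|}\hat f(J)^2\le\|f\|_{1+\rho}^2$, and this last quantity is
$\mu^{2/(1+\rho)}$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\cH$ have VC dimension at most $d$. Fix $n$ pairs of examples and a set $Q$ of
positions. For each $\xi\in\{0,1\}^n$, let $h_\xi\in\cH$ be correct at every position
selected by $\xi$. For uniform $\xi$, the expected number of positions in $Q$ at which
$h_\xi$ errs is at most $\psi(|Q|)$.
\end{lemma}
\begin{proof}
By Sauer's lemma \cite{Sau72}, the members of $\cH$ have at most $\Phi:=(e(1+|Q|/d))^d$
distinct error sets within $Q$. A fixed set of $u$ positions contains no selected position
with probability at most $2^{-u}$. Hence $h_\xi$ makes at least $u$ errors in $Q$ with
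probability at most $\min\{1,\Phi2^{-u}\}$. The sum of these bounds over $u\ge1$ is at most
$\log\Phi+2$.
\end{proof}

\end{document}
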